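# Stable Renormings of Convex Regularizers under a Null-Space Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic regularization gives Lipschitz-continuous reconstructions, whereas nonsmooth regularization gives exact recovery. We show how to obtain both from one convex problem. To every nonnegative, coercive, lower-semicontinuous convex regularizer on a Hilbert space, we associate an explicit renorming that depends on three scalar parameters and not on the forward operator. Suppose that the original regularizer satisfies a robust null-space condition wherever its slope is below a given level. Then the renormed problem has a unique solution and, in the noiseless limit, recovers exactly all images below a slightly lower level. Its solution map is globally Lipschitz for every regularization parameter. The Lipschitz constant is at most that of quadratic interpolation, times a factor that depends only on two of the three parameters. For the $\ell_1$ and nuclear norms with Gaussian measurements at a fixed undersampling ratio, an arbitrarily small relative perturbation of the norm yields a dimension-free constant. This holds at every proportional sparsity or rank strictly below the uniform-recovery threshold of the original norm.

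## I. Introduction

Stability has become a central criterion for image reconstruction, in particular since learned methods were found to react strongly to small perturbations of the data [1]. Variational methods are the usual point of comparison. They recover an image $f$ from measurements $y\in\mathbb R^M$ by solving

$$\min_f\Big\{\tfrac12\|y-Af\|^2+\lambda R(Lf)\Big\},\tag{1}$$

where $A$ is the forward operator, $L$ is a linear transform, and $R$ is convex. By $\lambda=0$ we mean the minimization of $R(Lf)$ subject to $Af=y$.

Del Aguila Pla, Neumayer, and Unser [2] proposed to compare such methods through the continuity of the solution map $y\mapsto f_y$. The strongest guarantee in their scale is global Lipschitz continuity,

$$\|L(f_{y}-f_{y'})\|\le K\|y-y'\|\quad\text{for all }y,y'\in\mathbb R^M .\tag{2}$$

They obtained it for quadratic regularization and proved local Lipschitz or Hölder bounds for the other $\ell_p$ regularizers with $1<p<\infty$. For $p=1$, they pointed out that the constant is hard to bound.

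Their study leaves a basic question open: must stability be paid for with exact recovery? No exponent $p$ offers both. For $p>1$, a coordinate vector is a minimum-$\ell_p$-norm interpolant only if it lies in the row space of $A$, so that all coordinate vectors are recovered only if $A$ is injective. For $p=1$, the constant $K$ can grow with the dimension even when recovery is robust (Example 2).

We show that the conflict can be removed by changing the regularizer slightly, and that this is possible for general convex $R$. We construct a convex function $\tilde R$ from $R$ and three scalars. It is a norm whenever $R$ is one. If $R$ satisfies a robust null-space condition on its class of points of bounded slope, then (1) with $\tilde R$ in place of $R$ satisfies (2) with an explicit constant. It also retains the recovery guarantees of $R$ on a slightly smaller class (Theorem 5). The theorem requires no restricted isometry, randomness, polyhedral structure, or finite dimension.

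If $R$ is Lipschitz, the construction gives $(1-2\varepsilon)R\le\tilde R\le R$ (Corollary 6). For sparse vectors and low-rank matrices under Gaussian measurements in the proportional regime, dimension-free stability then costs an arbitrarily small fraction of the recoverable sparsity or rank (Corollary 7).

### A. Related Work

Classical recovery estimates [3], [4] compare a reconstruction with a structured ground truth. They do not compare the reconstructions of two arbitrary measurement vectors, as (2) does. Such estimates are characterized in [5], and they are derived from sharpness inequalities in [6]. Our hypothesis is an inequality of the latter type.

For a given regularizer, local Lipschitz continuity is well understood. Berk, Brugiapaglia, and Hoheisel treat the LASSO [7] and the square-root LASSO [8], with bounds that involve the columns active at the solution. Cui, Hoheisel, Nghia, and Sun [9] characterize local Lipschitz continuity for a large class of regularizers. Behrens *et al.* [10] obtain Lipschitz continuity for a discretized sparsity model from the stability of linear programs. These results do not bound the global constant in terms of recovery constants, and Example 2 shows that no such bound exists for $\ell_1$.

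Globally Lipschitz decoders with exact recovery are obtained from Kirszbraun's extension theorem in [11], [12]. They are tailored to $A$ and are not given by a problem of the form (1). The design of convex regularizers is studied in [13], with recovery as the criterion. Adding a small quadratic term preserves exact recovery of bounded signals [14], but its weight must be adapted to their amplitude.

We borrow three ideas. A Euclidean norm that acts as an implicit scale parameter appears in the square-root LASSO [15]. Subtracting an envelope from a norm, while keeping the total cost convex, is used in [16]. Adding two optimality conditions is the starting point of the proofs in [2]. To our knowledge, the renorming and the argument that controls its scale parameter are new.

## II. Variational Regularization of Inverse Problems

Images belong to a real vector space $\mathcal F$, and their transforms belong to a real Hilbert space $\mathcal H$. All norms without a subscript are Hilbertian. We assume throughout that

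- **(A1)** $R:\mathcal H\to[0,\infty]$ is proper, lower-semicontinuous, convex, and coercive;
- **(A2)** $A:\mathcal F\to\mathbb R^M$ is linear and onto, $L:\mathcal F\to\mathcal H$ is linear, $\ker A\cap\ker L=\{0\}$, and $\mathcal N=L(\ker A)$ is closed.

We write $P$ for the orthogonal projector onto $\mathcal N^\perp$. The Appendix collects the standard facts that we use.

### A. Quadratic Regularization

The vector $PLf$ depends on $f$ only through $y=Af$. This defines a linear map $Q:\mathbb R^M\to\mathcal H$ with $QA=PL$ and

$$\|Qy\|=\min\{\|Lf\|:Af=y\}.$$

Its norm $K_0=\|Q\|$ is the Lipschitz constant of quadratic interpolation, which is the limit of Tikhonov regularization as $\lambda\to0$. For $L=\mathrm{Id}$, we have $K_0=1/\sigma_{\min}(A)$. Every reconstruction with $Af_y=y$ satisfies $\|L(f_y-f_{y'})\|\ge\|Q(y-y')\|$. Hence $K_0$ is the best constant that a data-consistent method can have.

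### B. Nonsmooth Regularization and Slope Classes

Many common signal models are the sets on which a regularizer has a small slope.

**Definition 1 (Slope Class).** For $\rho>0$, let

$$R_\rho(x)=\min_{v\in\mathcal H}\{R(v)+\rho\|x-v\|\},\qquad b(x)=R(x)-R_\rho(x)\ge0 .$$

The slope class is $\Sigma_\rho=\{x:R(x)=R_\rho(x)\}$. Equivalently, $x\in\Sigma_\rho$ if $\partial R(x)$ contains a vector of norm at most $\rho$.

Table I follows by computing the subgradient of least norm.

**Table I.** Slope classes of some regularizers.

| Regularizer $R$ | Elements of $\Sigma_\rho$ |
|---|---|
| $\ell_1$ norm | at most $\rho^2$ nonzero entries |
| $\ell_1$ norm with a positivity constraint | nonnegative, with at most $\rho^2$ nonzero entries |
| $\sum_j\omega_j\lvert x_j\rvert$ on $\ell_2(\mathbb N)$, with $\omega_j\ge1$ | $\sum_{x_j\ne0}\omega_j^2\le\rho^2$ |
| sum of the Euclidean norms of disjoint groups | at most $\rho^2$ nonzero groups |
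| nuclear norm | rank at most $\rho^2$ |
| $\ell_\infty$ norm | zero, or at least $\rho^{-2}$ entries of maximal magnitude |

Robust recovery of a slope class does not make $R$ itself stable.

**Example 2 (The Median).** Let $N=2m+1$, $L=\mathrm{Id}$, $R=\|\cdot\|_1$, and $\lambda=0$. Let $A$ have orthonormal rows and kernel $\operatorname{span}(\mathbf 1)$. For $v$ with at most $N/4$ nonzero entries and $h\in\ker A$,

$$\|v+h\|_1-\|v\|_1\ge\tfrac12\sqrt N\,\|h\|,$$

so that recovery is exact with a wide margin. The reconstruction from $Af$ is $f-\operatorname{median}(f)\mathbf 1$. Let $f$ and $f'$ be the indicators of the first $m$ and $m+1$ coordinates. Their measurements differ by at most $1$, and their reconstructions differ by $\sqrt{N-1}$. Thus $K\ge\sqrt{N-1}$, although $K_0=1$.

## III. Stability of Solutions

We fix three parameters $\rho>0$, $\tau\ge1$, and $\varepsilon\in(0,1/8]$, and we set

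$$\kappa=2\tau\rho/\varepsilon .$$

All proofs are in Section IV.

### A. The Renormed Regularizer

**Definition 3 (Renorming).** For $u,v\in\operatorname{dom}R$ and $r\in\mathcal H$, define $w=(w_1,w_2,w_3,w_4)\in\mathbb R\times\mathbb R\times\mathcal H\times\mathcal H$ by

$$w=\big(\varepsilon\, b(u),\ \ \varepsilon^2(R(u)-R(v)),\ \ \varepsilon^2\rho\,(u-v),\ \ \kappa r\big).\tag{3}$$

Let $F(u,v,r)=R(u)-w_1-w_2+\|w\|$, with $F=\infty$ if $u$ or $v$ is outside $\operatorname{dom}R$. The renormed regularizer is

$$\tilde R(x)=\min_{u,v\in\mathcal H}F(u,v,x-u).\tag{4}$$

The vector $w$ measures how far $x$ is from the model. We will see that the direction of $w$ is stable because the Euclidean ball is round. The difficulty is to control its length. The component $w_1$ ties this length to the optimal value. The component $w_2$ turns a change of length into a direction to which the null-space condition applies.

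**Proposition 4 (Basic Properties).** Under (A1), the minimum in (4) is attained, and $\tilde R$ is finite, convex, and $\kappa$-Lipschitz. Moreover,

$$(1-2\varepsilon)R_\kappa\le\tilde R\le R_\kappa .\tag{5}$$

If $R$ is a norm, then so is $\tilde R$.

The proof also shows that (4) is a convex program with three copies of the epigraph of $R$ and two second-order cones. For the $\ell_1$ norm on $\mathbb R^n$, it is a second-order-cone program with $O(n)$ variables.

### B. Global Lipschitz Continuity

Our last assumption concerns the original regularizer.

- **(A3)** There is $\gamma\in[8\varepsilon,1]$ such that, for all $v\in\Sigma_{(1+4\varepsilon)\rho}$ and $h\in\mathcal H$,

$$R(v+h)-R(v)\ge\rho\,\big(\gamma\|h\|-\tau\|Ph\|\big).\tag{6}$$

For the $\ell_1$ norm, this is a form of the robust null-space property [4]. For a general $x\in\operatorname{dom}R$, we measure the failure of (6) by

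$$\eta(x)=\sup_{h\in\mathcal H}\big\{\rho(\gamma\|h\|-\tau\|Ph\|)-R(x+h)+R(x)\big\}\in[0,\infty].$$

With noiseless data and $\lambda=0$, this yields the usual error bound $\eta(Lf)/(\gamma\rho)$ for the original problem (1).

**Theorem 5 (Stability and Accuracy of the Renormed Problem).** Assume (A1)–(A3). For every $\lambda\ge0$ and $y\in\mathbb R^M$, the problem

$$\min_{f\in\mathcal F}\Big\{\tfrac12\|y-Af\|^2+\lambda\tilde R(Lf)\Big\}\tag{7}$$

has a unique solution $f_y$. For all $y,y'\in\mathbb R^M$,

$$\|L(f_y-f_{y'})\|\le\frac{3\tau^2}{\varepsilon^4}\,K_0\,\|y-y'\| .\tag{8}$$

For every $f\in\mathcal F$ with $R(Lf)<\infty$,

$$\|L(f_y-f)\|\le\frac{4}{3}\,\frac{\eta(Lf)+2\varepsilon\, b(Lf)}{\gamma\rho}+\frac{6\tau K_0}{\gamma\varepsilon}\big(\|y-Af\|+\lambda\kappa K_0\big).\tag{9}$$

In particular, for $\lambda=0$, every $f$ with $Lf\in\Sigma_\rho$ is recovered exactly from $y=Af$.

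The bound (8) places no restriction on the measurements, which may be far from those of any image in the model. The same function $\tilde R$ serves for all operators that satisfy (A2) and (A3). For $\lambda=0$, the constant is within a factor $3\tau^2/\varepsilon^4$ of the best possible one.

For Lipschitz regularizers, (A3) reduces to a condition on the kernel, and $\tilde R$ is a small perturbation of $R$.

**Corollary 6 (Lipschitz Regularizers).** Assume (A1) and (A2), let $R$ be $\ell$-Lipschitz, and take $\tau=1+\ell/\rho$. Suppose that, for some $\gamma\in[8\varepsilon,1]$,

$$R(v+h)-R(v)\ge\gamma\rho\|h\|\quad\text{for all }v\in\Sigma_{(1+4\varepsilon)\rho},\ h\in\mathcal N .$$

Then $(1-2\varepsilon)R\le\tilde R\le R$, and the conclusions of Theorem 5 hold.

In Example 2, with $N\ge9$, we may take $\rho^2=\lfloor N/9\rfloor$, $\varepsilon=1/8$, and $\gamma=1$. The renormed problem then has a Lipschitz constant that is bounded independently of $N$.

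### C. Sparse and Low-Rank Models

In this subsection, $R$ is the $\ell_1$ norm on $\mathbb R^n$, the group norm with $n$ groups, or the nuclear norm on $\mathbb R^{n\times n}$. Let $\mu_1(x)\ge\dots\ge\mu_n(x)$ be the sorted absolute entries, group norms, or singular values of $x$. The *order* of $x$ is the number of nonzero $\mu_j(x)$. We write

$$T_k(x)=\sum_{j>k}\mu_j(x),\qquad m_k(x)=T_k(x)-\sum_{j\le k}\mu_j(x).$$

**Corollary 7 (Stability up to the Recovery Threshold).** Assume (A2). Let $a,c\in(0,1)$, and let $s,k$ be integers with $an\le s$ and $s+2an\le k\le n$. Suppose that every $h\in\mathcal N$ satisfies

$$\text{(i)}\ \ m_k(h)\ge0,\qquad\qquad\text{(ii)}\ \ R(h)\ge c\sqrt n\,\|h\| .$$

Take $\rho=\sqrt s$, $\tau=1+\sqrt{n/s}$, and any $\varepsilon\in(0,ac/10]$. Then $\tilde R$ is a norm with $(1-2\varepsilon)R\le\tilde R\le R$. For every $\lambda\ge0$, problem (7) has a unique solution, which satisfies (2) with

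$$K=\frac{12\,K_0}{a\,\varepsilon^4}.$$

For $\lambda=0$ and $y=Af$, it holds that $\|L(f_y-f)\|\le3\,T_s(Lf)/(ac\sqrt s)$.

If $L=\mathrm{Id}$, the hypotheses can be checked as follows.

1. Condition (i) holds whenever $R$-minimization recovers all vectors of order at most $k$.
2. Let $R$ be the $\ell_1$ or nuclear norm and $N=\dim\mathcal H$. Let $A$ have independent centered Gaussian entries of variance $1/M$, with $aN\le M\le(1-a)N$. There is $c=c(a)>0$ such that, with probability at least $1-2e^{-a^2N/32}$, condition (ii) holds and $K_0\le4/a$.

For Gaussian measurements, we thus obtain $K\le48/(a^2\varepsilon^4)$, and $a$ can be chosen as small as desired. Every proportional uniform-recovery guarantee for $R$, such as Donoho's neighborliness threshold [17], therefore transfers to a nearby norm with a dimension-free Lipschitz constant.

Taking $L$ to be the discrete gradient gives a statement for anisotropic and isotropic total variation. In that case, (i) and (ii) are conditions on the gradients of the images in $\ker A$, and stability is measured on the gradients of the reconstructions.

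Under strong undersampling, $\tau$ is large and (8) can be pessimistic. A restricted isometry removes this loss.

**Corollary 8 (Strong Undersampling).** There are absolute constants $C_0,C_1$ with the following property. Let $L=\mathrm{Id}$ and $AA^{*}=\nu^2\,\mathrm{Id}$, and let $s\ge1$ be an integer. Suppose that $\frac12\|h\|\le\|Ah\|\le2\|h\|$ for all $h$ of order at most $C_0s$. Take $\rho=\sqrt s$, $\tau=8\nu$, and $\varepsilon=1/8$. Then the conclusions of Theorem 5 hold with $\gamma=1$, and (2) holds with $K=C_1$.

## IV. Mathematical Formalization

We first establish convexity. We then describe the minimizers of the interpolation problem and compare two of them.

### A. Convexity of the Renorming

For $\alpha\in\mathbb R^3$ and $q,r\in\mathcal H$, let

$$\Psi(\alpha,q,r)=\alpha_1-\varepsilon(\alpha_1-\alpha_2)-\varepsilon^2(\alpha_1-\alpha_3)+\big\|\big(\varepsilon(\alpha_1-\alpha_2),\,\varepsilon^2(\alpha_1-\alpha_3),\,\varepsilon^2\rho q,\,\kappa r\big)\big\| .$$

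Then $F(u,v,r)=\Psi\big(R(u),R_\rho(u),R(v),u-v,r\big)$. Writing the norm as a supremum over $e=(e_1,e_2,e_3,e_4)$ in the unit ball gives $\Psi=\sup_e\Psi_e$, where

$$\Psi_e=c_e\alpha_1+\varepsilon(1-e_1)\alpha_2+\varepsilon^2(1-e_2)\alpha_3+\varepsilon^2\rho\langle e_3,q\rangle+\kappa\langle e_4,r\rangle\tag{10}$$

and $c_e=1-\varepsilon(1-e_1)-\varepsilon^2(1-e_2)\ge1/2$. Each $\Psi_e$ is linear, with nonnegative coefficients in $\alpha$. Hence $\Psi$ is convex and nondecreasing in $\alpha$. We set

$$F_e(u,v,r)=\Psi_e\big(R(u),R_\rho(u),R(v),u-v,r\big)=R(u)-w_1-w_2+\langle e,w\rangle .$$

*Proof of Proposition 4.* For $\|e\|<1$, the coefficients of $R(u)$ and $R(v)$ in $F_e$ are positive. Thus $F=\sup_{\|e\|<1}F_e$ holds everywhere, and $F$ is convex and lower-semicontinuous. Taking $e_1=e_2=0$ and $e_3=0$ gives

$$F(u,v,r)\ge(1-2\varepsilon)R(u)+\varepsilon^2R(v)+\kappa\|r\| .\tag{11}$$

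This shows that the minimum in (4) is attained, and it gives the lower bound in (5). The upper bound follows from

$$F(u,u,r)\le R(u)+\kappa\|r\| .\tag{12}$$

Partial minimization preserves convexity, and $F$ is $\kappa$-Lipschitz in $r$. If $R$ is a norm, then $F$ is even and positively homogeneous, and so is $\tilde R$. Coercivity then gives $R\ge c\|\cdot\|$ for some $c>0$, so that $\tilde R$ is definite by (5). ∎

### B. Structure of the Minimizers

Fix $z\in\mathcal N^\perp$ and consider the minimization of $\tilde R(x)$ subject to $Px=z$. The function $F$ depends on $r$ only through $\|r\|$ and is strictly increasing in it. The shortest $r$ with $P(u+r)=z$ is $z-Pu$. The solutions are therefore exactly the vectors

$$x=z+(\mathrm{Id}-P)u,\tag{13}$$

where $(u,v)$ solves the reduced problem

$$W(z)=\min_{u,v}F(u,v,z-Pu).\tag{14}$$

The minimum is attained by (11). The function $W$ is convex and $\kappa$-Lipschitz.

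**Lemma 9 (Minimizers of the Reduced Problem).** Assume (A1). Let $(u,v)$ solve (14), let $w$ be given by (3) with $r=z-Pu$, and let $t=\|w\|$. Then

$$w_2\le\tfrac34t\qquad\text{and}\qquad v\in\Sigma_{(1+4\varepsilon)\rho}.$$

If $t>0$ and $e=w/t$, then $(u,v)$ also minimizes $(\hat u,\hat v)\mapsto F_e(\hat u,\hat v,z-P\hat u)$.

*Proof.* If $t=0$, then $v=u$ and $b(u)=0$, so that $v\in\Sigma_\rho$. Assume from now on that $t>0$.

Let $\Lambda=(R(u),R_\rho(u),R(v),u-v,z-Pu)$, and define $\hat\Lambda$ in the same way for another pair $(\hat u,\hat v)$ in $\operatorname{dom}R\times\operatorname{dom}R$. We test (14) on convex combinations of the two pairs. Since $R$ and $R_\rho$ are convex and $\Psi$ is nondecreasing in $\alpha$,

$$\Psi(\Lambda)\le\Psi\big((1-\theta)\Lambda+\theta\hat\Lambda\big)\quad\text{for }\theta\in[0,1].$$

Because $w\neq0$, the function $\Psi$ is differentiable at $\Lambda$, with derivative $\Psi_e$. Letting $\theta\to0$ gives $\Psi_e(\hat\Lambda)\ge\Psi_e(\Lambda)$, which is the last claim.

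Next, $R(v)\ge R_\rho(v)\ge R_\rho(u)-\rho\|u-v\|$. Therefore,

$$R(u)-R(v)\le b(u)+\rho\|u-v\| .\tag{15}$$

After multiplication by $\varepsilon^2/t$, this reads $e_2\le\varepsilon e_1+\|e_3\|$. The right-hand side is at most $\sqrt{1+\varepsilon^2}\sqrt{1-e_2^2}$. If $e_2>0$, then $e_2^2\le(1+\varepsilon^2)/(2+\varepsilon^2)\le9/16$. Thus $e_2\le3/4$.

Finally, the minimality of $F_e$ in $v$ and (10) show that

$$g=\frac{\rho\,e_3}{1-e_2}\in\partial R(v),\qquad u-v=\frac{t(1-e_2)}{\varepsilon^2\rho^2}\,g .\tag{16}$$

Hence $\|g\|\,\|u-v\|=\langle g,u-v\rangle\le R(u)-R(v)$. Together with (15), this gives

$$(\|g\|-\rho)\|u-v\|\le b(u)\le t/\varepsilon .$$

If $\|g\|>\rho$, then (16) and $e_2\le3/4$ imply that $\|u-v\|\ge t/(4\varepsilon^2\rho)$. It follows that $\|g\|-\rho\le4\varepsilon\rho$. ∎

### C. General Statements and Proofs

**Theorem 10 (Lipschitz Continuity of the Interpolant).** Assume (A1) and (A3), where $P$ is any orthogonal projector on $\mathcal H$. For each $z$ in the range of $P$, the function $\tilde R$ has a unique minimizer $\Pi(z)$ on $\{x:Px=z\}$. Moreover,

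$$\|\Pi(z)-\Pi(z')\|\le\Big(1+\frac{\tau(4+\tau\beta)}{2\varepsilon^4}\Big)\|z-z'\| .\tag{17}$$

Here, $\beta$ is any constant such that $\|P\xi\|\le\beta\|\xi\|$ for all $\xi\in\operatorname{span}\{u-v,\,u'-v'\}$, whenever $(u,v)$ and $(u',v')$ solve (14) for some data. One may always take $\beta=1$.

*Proof.* Let $(u,v)$ and $(u',v')$ be any solutions of (14) for $z$ and $z'$. Primes denote quantities attached to the second one. By symmetry, assume that $t\le t'$. Set

$$\delta=\|z-z'\|,\qquad D=\kappa\delta,\qquad d=\|u'-u\| .$$

If $t'>0$, let $\theta=1-t/t'$ and $e'=w'/t'$. If $t'=0$, let $\theta=0$ and $e'=0$. Define $\zeta=(1-\theta)w'-w$. In both cases,

$$w'-w=(t'-t)\,e'+\zeta,\qquad e_1'\ge0,\qquad e_2'\le\tfrac34 .\tag{18}$$

*Step 1: The direction of $w$.* We claim that $\|\zeta\|\le D$. If $t=0$, then $\zeta=0$. Otherwise, $\zeta=t(e'-e)$ with $e=w/t$. Write $G=R(u)-w_1-w_2$. By the last claim of Lemma 9,

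$$\begin{aligned}G+\langle e,w\rangle&\le G'+\langle e,w'\rangle+\kappa\langle e_4,z-z'\rangle,\\ G'+\langle e',w'\rangle&\le G+\langle e',w\rangle+\kappa\langle e_4',z'-z\rangle .\end{aligned}$$

Adding these inequalities gives $\langle e-e',w-w'\rangle\le D\|e-e'\|$. Since $e$ and $e'$ are unit vectors, the left-hand side equals $\frac12(t+t')\|e-e'\|^2$, which is at least $t\|e-e'\|^2$. The claim follows.

*Step 2: The length of $w$.* Because $R(u)=R_\rho(u)+w_1/\varepsilon$, the optimal value is

$$W(z)=R_\rho(u)+(\varepsilon^{-1}-1)w_1-w_2+t .$$

We subtract this identity from its primed version and insert (18). Since $W$ is $\kappa$-Lipschitz, $R_\rho$ is $\rho$-Lipschitz, and $\|\zeta\|\le D$, we obtain that

$$\big[(1-e_2')+(\varepsilon^{-1}-1)e_1'\big](t'-t)\le D+\rho d+D/\varepsilon\le B,$$

where $B=\rho d+2D/\varepsilon$. Both terms in the bracket are nonnegative, and the first is at least $1/4$. Therefore,

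$$t'-t\le4B,\qquad e_1'(t'-t)\le2\varepsilon B .\tag{19}$$

*Step 3: The changes in $R(u)$ and $Pu$.* We also have $R(u)=W(z)+w_1+w_2-t$. By (18) and (19),

$$\begin{aligned}R(u')-R(u)&\le D+(e_1'+e_2'-1)(t'-t)+\zeta_1+\zeta_2\\&\le3D+2\varepsilon B=2\varepsilon\rho d+7D .\end{aligned}\tag{20}$$

The fourth component of (18) reads $\kappa\big(z'-z-P(u'-u)\big)=(t'-t)e_4'+\zeta_4$. Hence,

$$\|P(u'-u)\|\le\delta+\frac{4B+D}{\kappa}\le\frac{4\rho d}{\kappa}+\frac{9\delta}{\varepsilon}.\tag{21}$$

*Step 4: A test direction.* Let $\bar v=(1-\theta)v'+\theta u'$ and $h=\bar v-v$. Set

$$E=\frac{D}{\varepsilon^2\rho}=\frac{2\tau\delta}{\varepsilon^3}.$$

By the definition of $\zeta_3$,

$$h=u'-u-\xi,\qquad\xi=(1-\theta)(u'-v')-(u-v)=\frac{\zeta_3}{\varepsilon^2\rho},\qquad\|\xi\|\le E .\tag{22}$$

By convexity, $R(\bar v)\le R(u')-(1-\theta)w_2'/\varepsilon^2$, while $R(v)=R(u)-w_2/\varepsilon^2$. We subtract, apply (20), and use $7\le\varepsilon^{-2}$ to get

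$$R(v+h)-R(v)\le R(u')-R(u)-\frac{\zeta_2}{\varepsilon^2}\le\rho\,(2\varepsilon d+2E).\tag{23}$$

*Step 5: Conclusion.* By Lemma 9, (A3) applies at $v$. Inserting (21)–(23) into (6) and dividing by $\rho$ yields

$$\gamma(d-E)\le2\varepsilon d+2E+\tau\Big(\frac{4\rho d}{\kappa}+\frac{9\delta}{\varepsilon}+\beta E\Big).$$

Here, $4\tau\rho/\kappa=2\varepsilon$ and $9\tau\delta/\varepsilon\le E$. Since $8\varepsilon\le\gamma\le1$, it follows that $4\varepsilon d\le(4+\tau\beta)E$, that is,

$$d\le\frac{\tau(4+\tau\beta)}{2\varepsilon^4}\,\delta .$$

For $z=z'$, this gives $u=u'$, so that the minimizer (13) is unique. In general, (13) gives $\|\Pi(z)-\Pi(z')\|\le\delta+d$, which proves (17). ∎

**Lemma 11 (Accuracy of the Interpolant).** Under the assumptions of Theorem 10, every $x\in\operatorname{dom}R$ and every $z$ in the range of $P$ satisfy

$$\|\Pi(z)-x\|\le\frac43\,\frac{\eta(x)+2\varepsilon b(x)}{\gamma\rho}+\frac{6\tau}{\gamma\varepsilon}\|z-Px\| .$$

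*Proof.* Let $(u,v)$ solve (14), and set $h=u-x$ and $\delta=\|z-Px\|$. By (12), $W(z)\le R(x)+\kappa\delta$. Since $w_2\le3t/4$,

$$R(u)-R(x)\le\kappa\delta+\varepsilon b(u)-t/4 .$$

The Lipschitz continuity of $R_\rho$ gives $b(u)\le R(u)-R(x)+b(x)+\rho\|h\|$. We substitute this bound and divide by $1-\varepsilon$ to obtain

$$R(u)-R(x)\le2\kappa\delta+2\varepsilon b(x)+2\varepsilon\rho\|h\|-t/4 .$$

Moreover, $\|Ph\|\le t/\kappa+\delta$ and $\rho\tau/\kappa=\varepsilon/2<1/4$. The definition of $\eta$ therefore implies that

$$(\gamma-2\varepsilon)\rho\|h\|\le\eta(x)+2\varepsilon b(x)+(2\kappa+\rho\tau)\delta .$$

By (13), $\Pi(z)-x=(z-Px)+(\mathrm{Id}-P)h$. The claim follows from $\gamma-2\varepsilon\ge3\gamma/4$ and $\kappa=2\tau\rho/\varepsilon$. ∎

*Proof of Theorem 5.* For $\bar y\in\mathbb R^M$, we have $\{Lf:Af=\bar y\}=\{x:Px=Q\bar y\}$. By (A2), $f$ is determined by $Af$ and $Lf$. Hence $\tilde R(Lf)$ has a unique minimizer subject to $Af=\bar y$. It satisfies $Lf=\Pi(Q\bar y)$, and the minimal value is $V(\bar y)=W(Q\bar y)$.

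The function $V$ is convex and $\kappa K_0$-Lipschitz. Minimizing (7) first with $\bar y=Af$ fixed, and then over $\bar y$, shows that its solution is unique and satisfies

$$Lf_y=\Pi\big(Q\operatorname{prox}_{\lambda V}(y)\big).\tag{24}$$

For $\lambda=0$, the proximal map is the identity. In all cases, it is nonexpansive, so that (17) with $\beta=1$ gives (8).

It also satisfies $\|\operatorname{prox}_{\lambda V}(y)-y\|\le\lambda\kappa K_0$. Since $PLf=QAf$, Lemma 11 with $x=Lf$ gives (9). If $Lf\in\Sigma_\rho$, then $b(Lf)=\eta(Lf)=0$. For $\lambda=0$ and $y=Af$, we get $Lf_y=Lf$ and $Af_y=Af$, and thus $f_y=f$. ∎

The same argument proves (8) when $\lambda\tilde R$ is replaced by $\psi\circ\tilde R$, for any convex and strictly increasing $\psi:\mathbb R_+\to\mathbb R_+$.

*Proof of Corollary 6.* We have $\kappa\ge\ell$, so that $R_\kappa=R$ in (5). Suppose that a point $x$ satisfies $R(x+h)-R(x)\ge\gamma\rho\|h\|-\eta_0$ for all $h\in\mathcal N$. For an arbitrary $h\in\mathcal H$, we apply this inequality to $h-Ph$ and obtain

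$$R(x+h)-R(x)\ge\gamma\rho\|h\|-(\rho+\ell)\|Ph\|-\eta_0 .\tag{25}$$

Thus $\eta(x)\le\eta_0$. The case $\eta_0=0$ gives (A3). ∎

*Proof of Corollary 7.* Let $k'=\lfloor(1+4\varepsilon)^2s\rfloor$, so that $\Sigma_{(1+4\varepsilon)\rho}$ consists of the vectors of order at most $k'$. Since $\varepsilon\le a/10$, we have $s\le k'\le s+an$, and hence $k-k'\ge an$. For $h\in\mathcal N$, condition (i) says that $T_k(h)\ge R(h)/2$. Using (i) and then (ii), we find that

$$m_{k'}(h)\ge2(k-k')\mu_k(h)\ge2a\,T_k(h)\ge aR(h)\ge ac\,\rho\|h\| .$$

The norm $R$ is $\sqrt n$-Lipschitz. By (26) in the Appendix and (25), we have $\eta(x)\le2T_{k'}(x)$ with $\gamma=ac$. In particular, (A3) holds. The bounds follow from Theorem 5, $\tau\le2/\sqrt a$, and $b\le T_s$. The comparison of $\tilde R$ with $R$ follows from (5), because $\kappa\ge\sqrt n$.

For statement 1, let $h\in\ker A$ and let $h_0$ be the part of $h$ carried by its $k$ largest magnitudes. The vectors $h_0$ and $h_0-h$ have the same measurements. Recovery of $h_0$ implies that $R(h_0)\le R(h_0-h)$, which is (i).

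For statement 2, let $\mathcal T=\{h:\|h\|=1,\ R(h)\le c\sqrt n\}$, and let $g$ be a standard Gaussian vector in $\mathcal H$. For the nuclear norm, the Gaussian width of $\mathcal T$ is at most $c\sqrt n\,\mathbb E\|g\|_{\mathrm{op}}\le2c\sqrt N$. For the $\ell_1$ norm, it is at most

$$\sqrt N\Big(c\vartheta+\big(\mathbb E(|g_1|-\vartheta)_+^2\big)^{1/2}\Big)\quad\text{for every }\vartheta>0 .$$

In both cases, a suitable $c=c(a)$ makes the width at most $\sqrt M/4$. By (27), $\ker A$ misses $\mathcal T$ with probability at least $1-e^{-M/32}$, which gives (ii). By (28) with $\vartheta=a\sqrt N/4$, and since $\sqrt N-\sqrt M\ge a\sqrt N/2$, we have $\sigma_{\min}(A)\ge a/4$ with probability at least $1-e^{-a^2N/32}$. ∎

*Proof of Corollary 8.* Here, $\|Ph\|=\|Ah\|/\nu$, $K_0=1/\nu$, $\nu\ge1/2$, and $\kappa=128\nu\rho$. Set $k=515^2s$ and $C_0=2\cdot515^2$.

Split $h$ into blocks $h_0,h_1,\dots$ of $400s$ consecutive magnitudes. Then $\sum_{i\ge1}\|h_i\|\le R(h)/(20\rho)$. The restricted isometry gives $\|h\|\le2\|Ah\|+R(h)/(4\rho)$. For $k'=\lfloor9s/4\rfloor$, it follows that

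$$m_{k'}(h)\ge R(h)-3\rho\|h\|\ge\rho\,(\|h\|-8\nu\|Ph\|).$$

By (26), (A3) holds with $\gamma=1$.

It remains to bound $\beta$, for which we use a support count of the kind known for the LASSO [18]. Let $(u,v)$ solve (14) with $t>0$. The minimality of $F_e$ in $u$ provides $g\in\partial R(u)$ with $\|c_eg-\kappa Pe_4\|\le\rho$. Suppose that $u$ has order at least $k$. Let $q$ be obtained from $u$ by setting its $k$ largest magnitudes to one and the others to zero. Then $\langle g,q\rangle=k$ and $\|q\|=\sqrt k$, so that

$$k/2\le\kappa\|Pq\|+\rho\sqrt k\le257\rho\sqrt k .$$

This contradicts the choice of $k$. Hence $u$ has order less than $k$.

By (16), $v$ is a soft-thresholded version of $u$, so that $u-v$ also has order less than $k$. If $t=0$, then $u-v=0$. We may thus take $\beta=2/\nu$, for which $\tau\beta=16$. By (17) and (24), $K\le(1+80\nu/\varepsilon^4)/\nu$, which is bounded by an absolute constant. ∎

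## V. Conclusions

Exact recovery and global Lipschitz stability are compatible within convex variational reconstruction. Whenever a regularizer satisfies the robust null-space condition (A3) on a slope class, an explicit renorming recovers a slightly smaller class and has a globally Lipschitz solution map. For the $\ell_1$ and nuclear norms with Gaussian measurements in the proportional regime, an arbitrarily small perturbation of the norm suffices, and essentially no additional measurements are needed.

The result has limits. Condition (A3) is uniform over a whole slope class, so guarantees for a single image are not covered. The parameters must be chosen to match the constants in (A3). Reconstructions from general data need not be exactly sparse. The numerical constants are large, and we do not know whether the powers of $\tau$ and $\varepsilon$ in (8) are optimal.

## Appendix: Mathematical Preliminaries

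**Convex analysis [19].** A proper, lower-semicontinuous, convex, and coercive function on a Hilbert space attains its minimum. Under (A1), the Pasch–Hausdorff envelope $R_\rho$ is convex and $\rho$-Lipschitz, and it satisfies $0\le R_\rho\le R$. It equals $R$ if $R$ is $\rho$-Lipschitz. For a finite convex function $V$ on $\mathbb R^M$, the map

$$\operatorname{prox}_{\lambda V}(y)=\arg\min_{\bar y}\big\{\tfrac12\|y-\bar y\|^2+\lambda V(\bar y)\big\}$$

is nonexpansive. It moves each point by at most $\lambda$ times the Lipschitz constant of $V$.

**Magnitudes.** The three norms of Section III-C satisfy $R(x+h)\ge\sum_j|\mu_j(x)-\mu_j(h)|$. For matrices, this is Mirsky's inequality [20]. For vectors, it follows from the triangle inequality and sorting. Splitting the sum at $k$ gives

$$R(x+h)-R(x)\ge m_k(h)-2T_k(x).\tag{26}$$

Let $g$ be obtained from $x$ by setting its nonzero magnitudes among the $s$ largest to one and all others to zero. Then $\|g\|\le\sqrt s$ and $\langle g,\cdot\rangle\le R$. For $\rho=\sqrt s$, this implies that $R_\rho(x)\ge\langle g,x\rangle=R(x)-T_s(x)$, and hence $b\le T_s$.

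**Gaussian matrices [21], [4, Ch. 9].** Let $\Gamma$ be an $M\times N$ standard Gaussian matrix with $M\le N$. Let $\mathcal T$ be a closed subset of the unit sphere, with Gaussian width $\omega=\mathbb E\sup_{h\in\mathcal T}\langle g,h\rangle$. For $\vartheta>0$, each of the inequalities

$$\min_{h\in\mathcal T}\|\Gamma h\|\ge\frac{M}{\sqrt{M+1}}-\omega-\vartheta,\tag{27}$$

$$\sigma_{\min}(\Gamma)\ge\sqrt N-\sqrt M-\vartheta\tag{28}$$

holds with probability at least $1-e^{-\vartheta^2/2}$. The expected operator norm of an $n\times n$ standard Gaussian matrix is at most $2\sqrt n$.
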